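\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\mL}{\mathcal{L}}
\newcommand{\op}{\mathrm{op}}

\title{Layer Separation Trains Deep Narrow Networks\\ in Time Polynomial in the Depth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The layer separation method of Liu, Ng and Gu trains a deep network by alternating minimization of a penalty loss whose weights are products of Frobenius norms. The method was known only to decrease this loss. For two classes, we prove global convergence at a cost polynomial in the depth, with a width that does not depend on the depth. We first add a small ridge parameter to the first layer. For linear networks of every width and depth, each critical point of the resulting loss is a global minimizer or a strict saddle, and a quantitative version holds with constants polynomial in the depth. For $\tanh$ networks of any width, the algorithm reaches any prescribed cross-entropy on linearly separable data in polynomially many sweeps. It starts from arbitrary weights and small random auxiliary variables, which are released from the top down. Gradient flow can need exponential time from the same weights. Without the added ridge parameter, the same guarantee holds whenever the initial first layer separates the data. For a circular decision boundary, width five suffices at every depth.
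\end{abstract}

\section{Introduction}

Let $\phi(\cdot;\theta)$ be a fully connected network of depth $L$ and width $M$, and let $\{(x_n,y_n)\}_{n=1}^N$ be a data set with two classes. Cross-entropy training is the problem
\begin{equation}\label{eq:ce}
\min_\theta\ \mL(\theta)=-\frac1N\sum_{n=1}^N\ln\big[\operatorname{softmax}\phi(x_n;\theta)\big]_{y_n}.
\end{equation}
For a narrow network, depth alone can make this problem hard for gradient methods. Even with the identity activation, gradient descent from a standard random initialization can need a number of steps exponential in the depth \cite{Shamir,HXP}. The usual polynomial guarantees avoid this by letting the width grow with the depth \cite{ALS,CCZG,DuHu} or, for linear networks, by starting from balanced or orthogonal weights \cite{ACGH,HXP,Shin}.

Another approach is to treat the hidden layer outputs as free variables and to penalize the layer equations \cite{CW,Taylor}. Liu, Gu and Ng \cite{LGN} weighted the penalty of layer $l$ by $\omega_l=\prod_{i>l}\|W_i\|_{\rm F}^2$, and Liu, Ng and Gu \cite{LNG} carried this layer separation model over to \eqref{eq:ce}. They proved that their loss $S$ controls $\mL$ and that their alternating algorithm does not increase $S$. Their experiments suggest much more. On a circular decision boundary, with $\tanh$ networks of depth $20$ and width $10$, gradient descent stays near chance while layer separation exceeds $99\%$ accuracy. This raises the question of whether layer separation provably removes the cost of depth, without over-parameterization.

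Existing results do not answer it. The general theory of auxiliary variable methods gives convergence to critical points \cite{XBX,ZLLY}. The closest global result is due to Akiyama \cite{Akiyama}, for a block method with constant penalty weights. It assumes linearly independent inputs, so $N$ is at most the input dimension, and $\inf\sigma'>0$, which excludes $\tanh$. It also initializes the hidden weights with singular values near one and keeps them well conditioned by a step size exponentially small in $L$. On the landscape side, Innocenti et al.\ \cite{IASB} showed that constant penalties turn the rank-zero saddles of deep linear networks into strict saddles. That result gives no global running time.

We answer the question for two classes. The algorithm of \cite{LNG} updates $W_l$ by ridge regression with a parameter $\lambda_l$ that is computed recursively from $\lambda_1=0$. We allow $\lambda_1=\mu\ge0$ and prove three results.
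\begin{enumerate}
\item For $\mu>0$ and the identity activation, every critical point of $S$ is a global minimizer or a strict saddle, at every width and depth (Theorem~\ref{thm:exact}). The strict saddle constants are polynomial in $L$ (Theorem~\ref{thm:plateau}).
\item For $\mu>0$, activations such as $\tanh$, any width $M\ge1$ and arbitrary initial weights, the algorithm comes within any given tolerance of the optimal value of an explicit convex problem in polynomially many sweeps (Theorem~\ref{thm:main}). On data with linear margin $\gamma$, it reaches cross-entropy $\varepsilon$ at a cost polynomial in $L$, $N$, $1/\gamma$ and $1/\varepsilon$ (Corollary~\ref{cor:sep}).
\item For the original value $\mu=0$, the same conclusion holds whenever the initial first layer makes the data separable (Theorem~\ref{thm:nonlinear}). A polynomial decision boundary of degree $k$ in $\R^d$ needs only width $\binom{d+k}{k}-1$, independently of $L$ and $N$.
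\end{enumerate}

The central estimate is specific to the weights $\omega_l$. At an approximate critical point, the weighted residuals of all layers that are connected to the output have almost the same norm. The error signal therefore does not decay with depth, and convex duality bounds the loss. The remaining critical points are those where the network is cut at some layer. Their loss values form a decreasing ladder, and we show that the algorithm passes one level at a time.

Several ingredients have precedents. Alignment of layers under gradient descent was proved in \cite{JT}. Our use of loss levels to exclude degenerate points resembles the deficiency margin of \cite{ACGH}. Conservation laws that come from scaling symmetries appear in \cite{DHL}. Releasing layers from the top down is known as gradual unfreezing \cite{HR}.

The results have limits. The degree of our polynomials is large, and we do not compute it. We use prescribed learning rates and a small initial amplitude, not the line search of \cite{LNG}, so we do not claim to describe their experiments. In our regime the layers whose auxiliary variables move stay in the nearly linear range of the activation. This is proved along the trajectory, and no boundedness of the iterates is assumed.

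Section~\ref{sec:pre} collects facts about the loss. Section~\ref{sec:fnn} gives the model, its critical points, the algorithm and the convergence proof. Section~\ref{sec:non} treats nonlinear decision boundaries, and Section~\ref{sec:con} concludes.

\section{Preliminaries}\label{sec:pre}

We write $\|\cdot\|$ for the Euclidean and Frobenius norms, $\|\cdot\|_\op$ for the spectral norm, and $\odot$ for the entrywise product. The inputs form $X\in\R^{d\times N}$. The labels form $y\in\{\pm1\}^N$, and we assume that both labels occur. Set
\[
\Pi=I-\tfrac1N\one\one^\top,\qquad \hat y=\Pi y/\|\Pi y\|,\qquad u=(1,-1)^\top/\sqrt2,\qquad \ell(t)=\ln(1+e^{-\sqrt2\,t}).
\]
The softmax cross-entropy of logits $\phi\in\R^2$ with label $y_n$ is $\ell(y_nu^\top\phi)$. The layer separation model uses the sum of the squares of these losses, so we define
\[
f(z)=\sum_{n=1}^N\ell(y_nz_n)^2,\qquad q(z)=-\tfrac12\nabla f(z),\qquad z\in\R^N.
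\]

\begin{lemma}\label{lem:f}
For all $z\in\R^N$ and $\beta\in\R$, the following hold.
\begin{enumerate}
\item[(i)] $0\preceq\nabla^2f\preceq6I$, and $\sqrt f$ is $\sqrt2$-Lipschitz.
\item[(ii)] $y_nq_n>0$ for all $n$, $\|q\|^2\le2f$, and $f\le(1+\sqrt f)\sqrt N\|q\|$.
\item[(iii)] $|\beta|\le\sqrt{f(z)}+\|z-\beta\one\|$.
\end{enumerate}
\end{lemma}

\begin{proof}
With $p=1-e^{-\ell}\in(0,1)$, we have $\ell'=-\sqrt2p$ and $\ell''=2p(1-p)$. Thus $(\ell^2)''=4p^2-4p(1-p)\ln(1-p)\in[0,6]$ and $|\ell'|\le\sqrt2$, which gives (i). Part (ii) follows from $y_nq_n=(\ell|\ell'|)(y_nz_n)$ and $\ell/(1+\ell)\le|\ell'|\le\sqrt2$. For (iii), choose $n$ with $y_n\beta=-|\beta|$ and use $\ell(t)\ge-t$.
\end{proof}

For an integer $j\ge0$, a matrix $V$ with $N$ columns and $\nu>0$, consider the convex problem
\begin{equation}\label{eq:F}
F_j(V,\nu)=\min_{\xi,w,\beta}\Big\{f\big(\sqrt j\,\xi+V^\top w+\beta\one\big)+\|\xi\|^2+\nu\|w\|^2\Big\},\qquad s_j=F_j(0,1).
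\end{equation}
This is regularized linear classification on the features $V$, with a slack variable $\xi\in\R^N$. The minimum is attained by Lemma~\ref{lem:f}(iii), and $N\ge s_0\ge s_1\ge\cdots$. The numbers $s_j$ are the levels of the ladder. Any feature correlated with the labels improves on them.

\begin{lemma}\label{lem:gap}
If $L\ge1$, $0\le j\le L$, $\|V\|\le1$ and $0<\nu\le1$, then
\[
F_j(V,\nu)\le s_j-\frac{\|V\hat y\|^2}{1600L^2}.
\]
\end{lemma}

\begin{proof}
By convexity and symmetry, the problem defining $s_j$ has a minimizer with $\xi$ constant on each class. Let $z=\sqrt j\,\xi+\beta\one$ and $q=q(z)$. Optimality gives $\xi=\sqrt j\,q$ and $q^\top\one=0$. Since $q$ is constant on each class, $q=\|q\|\hat y$.

Choose $n$ with $y_n\beta\le0$. If $\|q\|\le1/L$, then $y_nz_n\le j\|q\|\le1$, and so $|q_n|\ge\ell(1)|\ell'(1)|>1/20$. In either case $\|q\|\ge1/(20L)$. By Lemma~\ref{lem:f}(i),
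\[
f(z+V^\top w)+\nu\|w\|^2\le f(z)-2w^\top Vq+4\|w\|^2.
\]
Taking $w=Vq/4$ proves the claim.
\end{proof}

\begin{remark}[Notation for polynomial factors]\label{rem:O}
Several proofs have a size parameter $Q\ge2$. In these proofs, $O(t)$ denotes a quantity of norm at most $Q^Ct$, where $C$ is an absolute constant. We write $x\gtrsim1$ for $x\ge Q^{-C}$, and $x\asymp1$ if also $x=O(1)$. Since $L\le Q$, a sum over the layers of uniformly bounded terms can be absorbed in this notation. We never absorb a product over the layers.
\end{remark}

\section{Fully connected neural network}\label{sec:fnn}

Let $L\ge2$ and $M\ge1$, and consider
\[
\phi(x)=W_L\sigma(W_{L-1}\sigma(\cdots\sigma(W_1x+b_1)\cdots)+b_{L-1})+b_L,
\]
where $W_1\in\R^{M\times d}$, $W_L\in\R^{2\times M}$, and the other weights are $M\times M$. The output bias $b_L$ is present in \cite{LGN} and absent in \cite{LNG}. Throughout we assume
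\begin{equation}\label{eq:sigma}
\sigma\in C^2(\R),\qquad \sigma(0)=0,\qquad\sigma'(0)=1,\qquad|\sigma'|\le1,\qquad|\sigma''|\le1.
\end{equation}
Examples are $\tanh$, $\arctan$, $\sin$ and the identity.

\subsection{Layer separation model with auxiliary variables}

Let $c_1,\dots,c_{L-1}\in\R^{M\times N}$ be auxiliary variables, and let $\Theta=\{W_l,b_l,c_l\}$. Set $V_1=X$, $V_l=\sigma(c_{l-1})$ for $l\ge2$, and
\[
r_l=c_l-W_lV_l-b_l\one^\top\quad(l<L),\qquad z=(W_LV_L+b_L\one^\top)^\top u,\qquad \omega_l=\prod_{i=l+1}^L\|W_i\|^2,
\]
with $\omega_L=1$. For $\mu\ge0$, the layer separation loss is
\begin{equation}\label{eq:S}
S(\Theta)=f(z)+E,\qquad E=\sum_{l=1}^{L-1}\omega_l\|r_l\|^2+\mu\omega_0.
\end{equation}
The loss of \cite{LNG} is the case $\mu=0$. In this section $\mu>0$, and we write
\[
S_*=F_{L-1}(X,\mu).
\]

Define $\lambda_1=\mu$ and $\lambda_{l+1}=\lambda_l\|W_l\|^2+\|r_l\|^2$ for $l<L$. Then, for every $1\le m\le L$,
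\begin{equation}\label{eq:split}
S=f(z)+\sum_{l=m}^{L-1}\omega_l\|r_l\|^2+\omega_m\lambda_m\|W_m\|^2,\qquad \omega_m\lambda_m\|W_m\|^2=\omega_{m-1}\lambda_m\le S.
\end{equation}
We call the variables $W_l,b_l,c_l$ with $l\ge m$ the \emph{upper variables}, and write $\nabla^{(m)}$ for the gradient with respect to them. The other variables enter \eqref{eq:split} only through $V_m$ and $\lambda_m$. With $q=q(z)$ and $r_L=uq^\top$, the gradients have the same form in all layers:
\begin{align}
-\tfrac12\nabla_{W_l}S&=\omega_l(r_lV_l^\top-\lambda_lW_l),\qquad -\tfrac12\nabla_{b_l}S=\omega_lr_l\one,&&1\le l\le L,\label{eq:gW}\\
-\tfrac12\nabla_{c_l}S&=\omega_{l+1}(W_{l+1}^\top r_{l+1})\odot\sigma'(c_l)-\omega_lr_l,&&1\le l<L.\label{eq:gc}
\end{align}

The first estimate below is a form of \cite[Theorem 3.1]{LNG}. The second will bound the weights $\omega_l$ from above, and the third will bound them from below.

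\begin{lemma}\label{lem:three}
For every $\Theta$ and $1\le l<L$,
\begin{align}
\sum_{n=1}^N\ell(y_nu^\top\phi(x_n))^2&\le2LS,\label{eq:upper}\\
\|c_l\Pi\|^2&\le(l+\|X\|^2/\mu)\,\lambda_{l+1},\label{eq:chain}\\
\sqrt{s_{L-1-l}}&\le\sqrt S+\sqrt{2\omega_l}\,\|c_l\Pi\|.\label{eq:barrier}
\end{align}
Estimate \eqref{eq:upper} also holds for $\mu=0$.
\end{lemma}

\begin{proof}
Since $\sigma$ is $1$-Lipschitz, removing the residuals one at a time gives
\[
\|\phi(X)^\top u-z\|\le\sum_{l<L}\sqrt{\omega_l}\|r_l\|\le\sqrt{(L-1)E}.
\]
By Lemma~\ref{lem:f}(i), the left side of \eqref{eq:upper} is at most $(\sqrt{f(z)}+\sqrt{2(L-1)E})^2\le(2L-1)S$.

For any matrix $c$, the number $2N\|c\Pi\|^2$ is the sum of the squared distances over all ordered pairs of its columns. Hence $\|\sigma(c)\Pi\|\le\|c\Pi\|$. With $c_0=X$, we obtain
\begin{equation}\label{eq:step}
\|c_l\Pi\|\le\|W_l\|\|c_{l-1}\Pi\|+\|r_l\|.
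\end{equation}
Estimate \eqref{eq:chain} holds for $l=0$. It follows for all $l$ by induction, because $(\|W_l\|\sqrt{\kappa\lambda_l}+\|r_l\|)^2\le(\kappa+1)\lambda_{l+1}$ for $\kappa\ge0$.

Finally, let $j=L-1-l$ and $t=\sqrt{\omega_l}\|c_l\Pi\|$. Iterating \eqref{eq:step} gives $\|\Pi z\|\le t+\sqrt{jE}$. Thus there are $\xi$ and $\beta$ with $\|\xi\|^2\le E$ and $\|z-\sqrt j\,\xi-\beta\one\|\le t$. Therefore $s_j\le(\sqrt{f(z)}+\sqrt2t)^2+E\le(\sqrt S+\sqrt2t)^2$.
\end{proof}

\begin{remark}[Change of units]\label{rem:scale}
Let $0<\alpha\le1$. Divide $W_1$ and all $c_l,b_l$ with $l<L$ by $\alpha$, multiply $W_L$ by $\alpha$, and replace $\sigma(t)$ by $\sigma(\alpha t)/\alpha$. This leaves $S$ unchanged. The new activation satisfies \eqref{eq:sigma} and $|\sigma''|\le\alpha$. A hypothesis that $\sigma''$ is small can therefore be read as a hypothesis that the auxiliary variables are small.
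\end{remark}

\subsection{Critical points}

We begin with the central estimate.

\begin{proposition}\label{prop:align}
There is an absolute constant $C_0$ with the following property. Let $1\le m\le L$, $Q\ge2$ and $0\le\zeta\le1$. Suppose that
\[
L,\,N,\,S,\,\|V_m\|\le Q,\qquad \|c_l\|\le Q\quad(m\le l<L),\qquad Q^{-1}\le\omega_l,\lambda_l\le Q\quad(m\le l\le L),
\]
and that $|\sigma''|\le\zeta$ and $\|\nabla^{(m)}S\|\le\zeta$. Then
\begin{gather}
\big|\sqrt{\omega_l}\,\|r_l\|-\|q\|\big|\le Q^{C_0}\zeta,\qquad m\le l\le L,\label{eq:nodecay}\\
S\le F_{L-m}(V_m,\lambda_m)+Q^{C_0}\zeta.\label{eq:dual}
\end{gather}
\end{proposition}

\begin{proof}
By \eqref{eq:split}, $W_l=O(1)$ for $l\ge m$. For $l>m$ we also have $\|W_l\|^2=\omega_{l-1}/\omega_l\gtrsim1$, and we set $U_l=W_l/\|W_l\|$. Let $\rho_l=\sqrt{\omega_l}\,r_l$, so that $\|\rho_l\|^2\le2S$.

The entries of $\sigma'(c_l)$ are $1+O(\zeta)$. Dividing \eqref{eq:gc} by $\sqrt{\omega_l}$ therefore gives $\rho_l=U_{l+1}^\top\rho_{l+1}+O(\zeta)$ for $m\le l<L$. Define $v_L=u$ and $v_l=U_{l+1}^\top v_{l+1}$. Since $\|U_l\|_\op\le1$, we have $\|v_l\|\le1$, and the errors in the recursion add without being amplified. Thus
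\begin{equation}\label{eq:rho}
\rho_l=v_lq^\top+O(\zeta),\qquad m\le l\le L.
\end{equation}
Substituting this into \eqref{eq:gW} gives
\begin{equation}\label{eq:rankone}
\sqrt{\omega_l}\,W_l=\lambda_l^{-1}v_l(V_lq)^\top+O(\zeta),\qquad m\le l\le L.
\end{equation}
For $l>m$ the left side equals $\sqrt{\omega_{l-1}}U_l$, so $U_l=v_lh_l^\top+O(\zeta)$ for some vector $h_l$. Taking Frobenius norms gives $\|v_l\|\|h_l\|=1+O(\zeta)$. Also $v_{l-1}=U_l^\top v_l=\|v_l\|^2h_l+O(\zeta)$. Hence $\|v_{l-1}\|=\|v_l\|+O(\zeta)$. Summing over the layers gives $\|v_l\|=1+O(\zeta)$ for all $l\ge m$, and \eqref{eq:nodecay} follows from \eqref{eq:rho}.

Let $j=L-m$. By \eqref{eq:split}, \eqref{eq:nodecay} and the case $l=m$ of \eqref{eq:rankone},
\begin{equation}\label{eq:E}
E=j\|q\|^2+\|V_mq\|^2/\lambda_m+O(\zeta).
\end{equation}
The case $l=L$ of \eqref{eq:gW} gives $q^\top\one=O(\zeta)$ and $\langle r_LV_L^\top,W_L\rangle=E+O(\zeta)$. Lemma~\ref{lem:f}(iii) gives $u^\top b_L=O(1)$. Consequently $q^\top z=E+O(\zeta)$.

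Let $(\xi,w,\beta)$ attain $F_j(V_m,\lambda_m)$. This value is at most $N$, so $\xi$ and $w$ are $O(1)$, and so is $\beta$ by Lemma~\ref{lem:f}(iii). By convexity of $f$ and completion of squares,
\begin{align*}
F_j(V_m,\lambda_m)&\ge f(z)-2q^\top\big(\sqrt j\,\xi+V_m^\top w+\beta\one-z\big)+\|\xi\|^2+\lambda_m\|w\|^2\\
&\ge f(z)+2E-j\|q\|^2-\|V_mq\|^2/\lambda_m-O(\zeta).
\end{align*}
By \eqref{eq:E}, the last expression is $S-O(\zeta)$.
\end{proof}

A critical point is a \emph{strict saddle} if its Hessian has a negative eigenvalue. By \eqref{eq:gW}, the error signal that reaches the first layer is $\omega_1r_1$.

\begin{theorem}\label{thm:exact}
Let $\mu>0$, and let the width, depth and data be arbitrary.
\begin{enumerate}
\item[(i)] If $\sigma'$ has no zeros, then every critical point of $S$ with $\omega_1r_1=0$ is a strict saddle.
\item[(ii)] If $\sigma$ is the identity, then $\min S=S_*$, and every critical point is a global minimizer or a strict saddle.
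\end{enumerate}
\end{theorem}

\begin{proof}
We first compute a second derivative. Fix $2\le m\le L$. Let $v,g$ be unit vectors with $v^\top r_mg=\|r_m\|_\op$, let $h\in\R^M$ be a unit vector, and define $Z$ by $\sigma'(c_{m-1})\odot Z=hg^\top$. Let $\psi(s,t)$ be the value of $S$ after the affine perturbation
\[
W_m\to W_m+s\,vh^\top,\qquad b_m\to b_m-\tfrac sN\,vh^\top V_m\one,\qquad c_{m-1}\to c_{m-1}+tZ.
\]
By \eqref{eq:gW},
\[
\psi_s(0,t)=-2\omega_m\Big(v^\top r_m(t)\big(V_m(t)-\tfrac1NV_m(0)\one\one^\top\big)^\top h-\lambda_m(t)\,v^\top W_mh\Big).
\]
Writing a prime for the derivative in $t$ at zero, and using $V_m'=hg^\top$, we get
\begin{equation}\label{eq:mixed}
\psi_{st}(0,0)=-2\omega_m\big(\|r_m\|_\op+v^\top r_m'\Pi V_m^\top h-\lambda_m'\,v^\top W_mh\big).
\end{equation}

(i) At such a critical point, \eqref{eq:gW} gives $\omega_1W_1=0$, so $\omega_1\lambda_2=0$. Let $m\le L$ be the largest index with $\omega_{m-1}\lambda_m=0$. Then $\omega_mr_m\ne0$. For $m=L$ this holds because $q\ne0$. For $m<L$ it holds because $0<\omega_m\lambda_{m+1}=\omega_m\|r_m\|^2$. Hence $W_m=0$ or $\lambda_m=0$.

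If $W_m=0$, then $r_m'=0$ and $\psi(0,t)$ is constant. If $\lambda_m=0$, then $\lambda_m'=0$ because $\lambda_m(t)\ge0$. Moreover $V_m\Pi=0$ by \eqref{eq:chain}, and so $\psi(s,0)$ is constant. In both cases the Hessian of $\psi$ at the origin has a zero diagonal entry, and $\psi_{st}=-2\omega_m\|r_m\|_\op\ne0$. It is therefore indefinite.

(ii) Let $p_l=(W_L\cdots W_{l+1})^\top u$, so that $\|p_l\|^2\le\omega_l$. Then $z=X^\top p_0+\sum_{l=1}^{L-1}r_l^\top p_l+\beta\one$ for some $\beta$. Taking $w=p_0$ and $\xi=(L-1)^{-1/2}\sum_{l=1}^{L-1}r_l^\top p_l$ in \eqref{eq:F} shows $S\ge S_*$.

Conversely, let $(\xi,w,\beta)$ attain $S_*$ and let $h$ be a unit vector. Take $W_1=hw^\top$, $W_L=uh^\top$, the other weights equal to $hh^\top$, $b_L=\beta u$, and the other biases zero. Choose the $c_l$ so that $r_l=(L-1)^{-1/2}h\xi^\top$. Then $S=S_*$.

If a critical point is not a strict saddle, then $\omega_1r_1\ne0$ by (i). Thus $\omega_l$ and $\lambda_l$ are positive for all $l\ge1$. Proposition~\ref{prop:align}, with $m=1$, $\zeta=0$ and $Q$ large, gives $S\le S_*$.
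\end{proof}

The original loss of a linear network with $L\ge3$ has saddles that are not strict \cite{Kawaguchi}, and regions where it is exponentially flat \cite{Shamir}. The next theorem shows that $S$ has no such regions once the scale of each layer is fixed. It does not refer to any algorithm.

\begin{theorem}\label{thm:plateau}
There is an absolute constant $C_1$ with the following property. Let $Q\ge2$ and $|\sigma''|\le Q^{-C_1}$. Suppose that $L,N,S,\|X\|,\|c_l\|\le Q$ and $Q^{-1}\le\lambda_l\le Q$ for all $l$. If $S>S_*+1/Q$, then either $\|\nabla S\|>Q^{-C_1}$, or $\nabla^2S$ has an eigenvalue below $-Q^{-C_1}$.
\end{theorem}

\begin{proof}
Let $\zeta=Q^{-C_1}$ and suppose that $\|\nabla S\|\le\zeta$. By \eqref{eq:gW}, $E=\lambda_L\|W_L\|^2=O(\|q\|+\zeta)$, and by Lemma~\ref{lem:f}(ii), $f(z)=O(\|q\|)$. Since $S>1/Q$, we get $\|q\|\gtrsim1$ when $C_1$ is large. Also $\omega_l\le Q^2$ by \eqref{eq:split}.

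Let $\kappa=Q^{-C_2}$ with $C_2\ge2$. We choose $C_2$ below and $C_1$ after it; the implied constants depend on neither. Let $m\ge1$ be the smallest index such that $\omega_l\ge\kappa$ for all $l\ge m$. Apply Proposition~\ref{prop:align} with $1/\kappa$ in place of $Q$. For large $C_1$, \eqref{eq:dual} excludes $m=1$, and \eqref{eq:nodecay} gives $\sqrt{\omega_m}\|r_m\|\ge\|q\|/2$. Since $\|r_m\|^2\le\lambda_{m+1}\le Q$ when $m<L$, and $\omega_L=1$, it follows that
\[
\omega_m\asymp1,\qquad \omega_m\|r_m\|_\op\gtrsim1,\qquad \|W_m\|^2=\omega_{m-1}/\omega_m=O(\kappa).
\]

Consider $\psi$ from the preceding proof. The entries of $\sigma'(c_{m-1})$ are at least $1/2$, so $\|Z\|\le2$. Hence $\psi_{ss}$, $\lambda_m'$ and $\lambda_m''$ are $O(1)$. At $s=0$, the variable $t$ enters \eqref{eq:split} only through $W_mV_m(t)$ and $\lambda_m(t)\|W_m\|^2$. Thus $r_m'$ and $\psi_{tt}$ are $O(\sqrt\kappa)$. By \eqref{eq:mixed}, there is a fixed power $B$ of $Q$ such that, for large $C_2$,
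\[
|\psi_{ss}|\le B,\qquad\psi_{st}\le-1/B,\qquad|\psi_{tt}|\le B^{-3}/2
\]
at the origin. The second derivative of $\psi$ in the direction $(s,t)=(B^{-2},1)$ is then at most $-B^{-3}/2$. The corresponding direction in $\Theta$ has norm $O(1)$, which proves the theorem for large $C_1$.
\end{proof}

\subsection{Algorithm}

Strict saddles alone do not imply a polynomial running time, because a descent method may lose more time at each of a sequence of them \cite{DJL}. We handle this by holding each auxiliary variable at its random initial value until the layers above it have been trained. Apart from $\lambda_1=\mu$ and the update of $b_L$, a sweep below is one iteration of \cite[Algorithm 1]{LNG}, with specified learning rates.

\medskip
\noindent\textbf{Algorithm 1.} \emph{Input:} weights $W_l^0$, matrices $\Xi_l\in\R^{M\times N}$, and parameters $\alpha,\tau,K$.

\noindent Set $W_l=W_l^0$, $b_l=0$ and $c_l=\alpha\Xi_l$. For $m=L,L-1,\dots,1$ (\emph{stage} $m$), perform the following \emph{sweep} $K$ times.
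\begin{enumerate}
\item Set $W_L\leftarrow W_L-(2\lambda_L+6\|V_L\|^2)^{-1}\nabla_{W_L}S$, and then $b_L\leftarrow b_L-(6N)^{-1}\nabla_{b_L}S$.
\item For $l=L-1,\dots,1$:
\begin{enumerate}
\item if $l\ge m$, set $c_l\leftarrow c_l-\tau\nabla_{c_l}S$;
\item let $W_l$ minimize $\|c_l-b_l\one^\top-W_lV_l\|^2+\lambda_l\|W_l\|^2$;
\item set $b_l\leftarrow\frac1N(c_l-W_lV_l)\one$.
\end{enumerate}
\end{enumerate}

All weights and biases are updated in every sweep. We require that
\begin{equation}\label{eq:seed}
\Xi_l\one=0,\qquad\|\Xi_l\|=1,\qquad\|\Xi_l\hat y\|\ge1/P,\qquad1\le l<L,
\end{equation}
where $P$ is the size parameter below. Random matrices have this property. If $\Xi_l=G_l\Pi/\|G_l\Pi\|$ with $G_l$ standard Gaussian, then \eqref{eq:seed} holds with probability at least $1-L\sqrt{MN}/P$. Indeed, a coordinate of a uniform unit vector in dimension $D$ lies in $(-t,t)$ with probability at most $t\sqrt D$.

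\begin{theorem}\label{thm:main}
There is an absolute constant $a\in\mathbb N$ with the following property. Let $\sigma$ satisfy \eqref{eq:sigma}, let $0<\mu\le1$, and let the width, depth, data and initial weights be arbitrary. Let
\[
P\ge\max\{L,\ N,\ \|X\|,\ \|W_L^0\|,\ 1/\mu\}
\]
be an integer for which \eqref{eq:seed} holds. Run Algorithm 1 with $\alpha=P^{-2a}$, $\tau=P^{-6a}$ and $K=P^{3a}$. Then $S$ never increases, and after the $LK$ sweeps,
\[
S\le S_*+1/P.
\]
\end{theorem}

The proof is in Section~\ref{sec:analysis}. For the identity activation, $S_*$ is the global minimum. For other activations, we obtain a global solution of \eqref{eq:ce} on separable data. Say that the data have \emph{margin} $\gamma$ if $y_n(w_*^\top x_n+\beta_*)\ge\gamma$ for all $n$, for some unit vector $w_*$ and some $\beta_*\in\R$.

\begin{corollary}\label{cor:sep}
Let $\gamma,\varepsilon\in(0,1]$, suppose that the data have margin $\gamma$, and take $\mu=\varepsilon^4\gamma^4/(36L^2N)$ in Theorem~\ref{thm:main}. Then the output satisfies $S\le\varepsilon^2/(2L)$. The trained network has cross-entropy at most $\varepsilon$ on every sample, and
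\[
\prod_{l=1}^L\|W_l\|^2\le2+\frac{\ln^2(N/\mu)}{8\gamma^2}.
\]
\end{corollary}

\begin{proof}
Let $t=\ln(N/\mu)/(2\sqrt2)$, so that $N\ell(t)^2\le\mu$. In \eqref{eq:F}, take $\xi=0$ and $(w,\beta)=(t/\gamma)(w_*,\beta_*)$. Since $1/P\le\mu$, and $\ln^2x\le3\sqrt x$ for $x\ge1$,
\[
S\le\mu\Big(2+\frac{\ln^2(N/\mu)}{8\gamma^2}\Big)\le\frac{3\sqrt{N\mu}}{\gamma^2}=\frac{\varepsilon^2}{2L}.
\]
Now use \eqref{eq:upper} and $\mu\omega_0\le S$.
\end{proof}

In particular, the Lipschitz constant of the trained network grows at most logarithmically with the depth. For comparison we record a vanishing gradient estimate in the spirit of \cite{Shamir}. It allows layerwise schedules, so a schedule by itself does not help gradient flow on \eqref{eq:ce}.

\begin{proposition}\label{prop:gf}
Suppose that the classes have equal size, $\|x_n\|\le R$, the initial biases are zero, and $\|W_l^0\|_\op\le1/2$ for all $l$. Let $\dot\theta=-H(t)\nabla\mL(\theta)$ with $0\preceq H(t)\preceq I$. Then
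\[
\mL(\theta(t))\ge\ln2-\sqrt2R(3/4)^L\qquad\text{for all }0\le t\le(4/3)^L/(46R).
\]
\end{proposition}

\begin{proof}
Let $\Delta=\sqrt2R(3/4)^L$. While $\|\theta(t)-\theta(0)\|\le1/4$, the network is $(3/4)^L$-Lipschitz. With $\beta=u^\top\phi(0)$, the loss is then within $\Delta$ of $(\ell(\beta)+\ell(-\beta))/2\ge\ln2$. Initially $\beta=0$. Since $\|\dot\theta\|^2\le-\frac{d}{dt}\mL$, the Cauchy--Schwarz inequality gives $\|\theta(t)-\theta(0)\|^2\le2\Delta t$. Leaving the ball therefore takes time at least $1/(32\Delta)$.
\end{proof}

\subsection{Analysis}\label{sec:analysis}

We pass to the units of Remark~\ref{rem:scale}. The algorithm keeps its form, except that the learning rate of $c_l$ becomes $\eta=\tau/\alpha^2$. Thus
\[
c_l=\Xi_l\ \text{initially},\qquad\|W_L^0\|\le\alpha P,\qquad|\sigma''|\le\alpha,\qquad\eta=\alpha=P^{-2a}.
\]
We use the notation of Remark~\ref{rem:O} with $Q=P$. No implied constant depends on $a$, which is chosen last. Set $\Gamma=1/(12800P^4)$. Call $\Theta$ \emph{$m$-regular} if
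\[
S\le N,\qquad\lambda_m\le1,\qquad\|c_l\|\le2\ \text{ and }\ \|c_l\Pi\|\ge\tfrac12\ \text{ for all }l,
\]
and if, in the case $m<L$, also $S\le s_{L-1-m}-\Gamma$.

\begin{lemma}\label{lem:reg}
At an $m$-regular point, $\omega_l\asymp1$ and $\lambda_l\asymp1$ for $m\le l\le L$. The gradient and Hessian of $S$ with respect to the upper variables are $O(1)$ there. These derivative bounds persist if one $c_l$ with $l\ge m$ is moved by at most $1$.
\end{lemma}

\begin{proof}
By \eqref{eq:chain} and $\mu\ge1/P$, all $\lambda_l\gtrsim1$. By \eqref{eq:split}, all $\omega_l=O(1)$. For $m\le l<L$, \eqref{eq:barrier} and the monotonicity of $s_j$ give
\[
2\sqrt{2\omega_l}\ge\sqrt{s_{L-1-m}}-\sqrt S\ge\Gamma/(2\sqrt N).
\]
Hence $\omega_l\gtrsim1$ and $\lambda_{l+1}\le N/\omega_l=O(1)$. Together with $\lambda_m\le1$ and $\omega_L=1$, this proves the first claim.

By \eqref{eq:split} and Lemma~\ref{lem:f}(ii), $W_l$ and $r_l$ are $O(1)$ for $l\ge m$. For $l>m$ we have $\|W_l\|^2=\omega_{l-1}/\omega_l\asymp1$. Now differentiate \eqref{eq:split}. The first two derivatives of $z$ and of $r_l$, $m\le l<L$, are $O(1)$, and Lemma~\ref{lem:f} bounds those of $f$. For $l\ge m$, the first two derivatives of $\ln\omega_l=\sum_{i>l}\ln\|W_i\|^2$ are $O(1)$, and hence so are those of $\omega_l$. This proves the derivative bounds. Moving one $c_l$ by at most $1$ leaves the weights and $\lambda_m$ unchanged, and changes $z$ and the residuals by $O(1)$.
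\end{proof}

The next lemma shows that a sweep almost conserves the norm and the mean of each auxiliary variable. This keeps the activation out of saturation and keeps the iterates regular.

\begin{lemma}\label{lem:sweep}
Let $a$ be large enough. Suppose that a sweep of stage $m$ starts at an $m$-regular point with $\|c_l\|\le3/2$ and $\|c_l\Pi\|\ge3/4$ for all $l$. Then no step of the sweep increases $S$, and the sweep ends at an $m$-regular point. If $\delta$ is the decrease of $S$ in the sweep, then:
\begin{enumerate}
\item[(i)] $\nabla^{(m)}S=O(\sqrt{\delta/\eta})$ at the starting point;
\item[(ii)] for every $l$, both $\|c_l\|^2$ and $c_l\one$ change by $O(\eta(\sqrt\delta+\alpha))$.
\end{enumerate}
\end{lemma}

\begin{proof}
The upper variables are updated first. Join the successive iterates of this part of the sweep by segments. We check, one step at a time, that the whole path is $m$-regular. Note that $\lambda_m$ is constant on it.

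For $m\le l<L$, the loss is quadratic in $W_l$, with Hessian between $2\omega_l\lambda_lI$ and $2\omega_l(\lambda_l+\|V_l\|^2)I$. It is quadratic in $b_l$, with Hessian $2N\omega_lI$. These bounds are $\asymp1$, and the updates are exact minimizations. The step sizes for $W_L$ and $b_L$ are $\asymp1$, and by Lemma~\ref{lem:f}(i) they are reciprocals of Lipschitz constants of the block gradients. In each of these four cases, $S$ does not exceed its starting value on the segment. Moreover, the squared length of the step and the squared norm of the initial block gradient are at most $O(1)$ times the decrease.

For the update of $c_l$, Lemma~\ref{lem:reg} shows that, for large $a$, the step has length at most $1/4$ and the Hessian on the segment has norm at most $1/\eta$. So $S$ again does not exceed its starting value, and it decreases by at least $\frac\eta2\|\nabla_{c_l}S\|^2$.

Thus the path is $m$-regular. The remaining steps of the sweep do not move any $c_l$ and do not increase $\lambda_m$. They preserve regularity and do not increase $S$.

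The path has at most $3L$ segments, each of length $O(\sqrt\delta)$. By Lemma~\ref{lem:reg}, $\nabla^{(m)}S$ varies by $O(\sqrt\delta)$ along it. Each block gradient was bounded above at the start of its own step. Therefore, everywhere on the path and for $l\ge m$,
\begin{equation}\label{eq:fast}
\nabla_{W_l}S=O(\sqrt\delta),\qquad\nabla_{b_l}S=O(\sqrt\delta),\qquad\nabla_{c_l}S=O(\sqrt{\delta/\eta}).
\end{equation}
This proves (i).

For (ii), let $m\le l<L$, and let $G=-\frac12\nabla_{c_l}S$ just before $c_l$ is updated. Since $|\sigma''|\le\alpha$,
\[
V_{l+1}=c_l+O(\alpha),\qquad G=\omega_{l+1}W_{l+1}^\top r_{l+1}-\omega_lr_l+O(\alpha).
\]
By \eqref{eq:gW} and \eqref{eq:fast}, $G\one=O(\sqrt\delta+\alpha)$. The identity $c_l=r_l+W_lV_l+b_l\one^\top$ shows that $b_l=O(1)$. Using \eqref{eq:gW} and \eqref{eq:fast} again,
\begin{align*}
\omega_{l+1}\langle W_{l+1}^\top r_{l+1},V_{l+1}\rangle&=\omega_{l+1}\lambda_{l+1}\|W_{l+1}\|^2+O(\sqrt\delta)=\omega_l\lambda_{l+1}+O(\sqrt\delta),\\
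\omega_l\langle r_l,c_l\rangle&=\omega_l\big(\|r_l\|^2+\lambda_l\|W_l\|^2\big)+O(\sqrt\delta)=\omega_l\lambda_{l+1}+O(\sqrt\delta).
\end{align*}
The main terms cancel, so $\langle G,c_l\rangle=O(\sqrt\delta+\alpha)$. The update is $c_l\leftarrow c_l+2\eta G$, and $\|2\eta G\|^2\le2\eta\delta=O(\eta\sqrt\delta)$. This proves (ii).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{The first sweep.} Let $g(W)$ be the initial value of $f(z)$, viewed as a function of $W=W_L$. The first update minimizes
\[
g(W_L^0)+\langle\nabla g(W_L^0),W-W_L^0\rangle+3\|V_L\|^2\|W-W_L^0\|^2+\lambda_L\|W\|^2.
\]
This function majorizes $S$ and agrees with it at $W_L^0$. Evaluating it at $W=0$ and using the convexity of $g$, we find that after this update
\[
S\le g(0)+3\|W_L^0\|^2\le N\ln^22+3\alpha^2P^2\le N,
\]
whatever the other initial weights are. The other steps of the sweep do not increase $S$.

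When $W_l$ is first updated, for $l<L$, we have $b_l=0$. Comparison with $W_l=0$ gives $\lambda_{l+1}\le\|c_l\|^2=1$. Later updates of weights and biases cannot increase $\lambda_{l+1}$. Hence, from the end of the first sweep on,
\begin{equation}\label{eq:frozen}
\lambda_m\le1\quad\text{as long as }c_1,\dots,c_{m-1}\text{ have not moved}.
\end{equation}
This includes $m=1$. In particular, the first sweep ends at an $L$-regular point.

\emph{The auxiliary variables stay controlled.} We show by induction that every later sweep satisfies the hypothesis of Lemma~\ref{lem:sweep}. Suppose that this holds up to some sweep. The decreases $\delta$ so far sum to at most $N$. By Lemma~\ref{lem:sweep}(ii) and the Cauchy--Schwarz inequality, the total changes in $\|c_l\|^2$ and $c_l\one$ are
\[
O\big(\eta\sqrt{LKN}+\eta\alpha LK\big)=O(P^{-a/2}).
\]
For large $a$ this is at most $1/4$. Then $\|c_l\|^2\le5/4$ and
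\[
\|c_l\Pi\|^2=\|c_l\|^2-\|c_l\one\|^2/N\ge\tfrac34-\tfrac1{32}>\tfrac9{16},
\]
as required. Regularity is preserved within a stage by Lemma~\ref{lem:sweep}. It remains to check it when the stage changes.

\emph{Each stage passes one level.} At least $K-1$ sweeps of stage $m$ are covered by Lemma~\ref{lem:sweep}. One of them has $\delta\le N/(K-1)$. At its starting point,
\[
\nabla^{(m)}S=O\big((\eta K)^{-1/2}\big)=O(P^{-a/2}).
\]
By Lemma~\ref{lem:reg}, Proposition~\ref{prop:align} applies there, with $Q$ a fixed power of $P$ and $\zeta=O(P^{-a/2})$. For large $a$ we obtain
\begin{equation}\label{eq:stage}
S\le F_{L-m}(V_m,\lambda_m)+\Gamma.
\end{equation}

If $m\ge2$, then $c_{m-1}$ has not moved, so $V_m=\sigma(\Xi_{m-1})$. Thus $\|V_m\|\le1$ and $\|V_m-\Xi_{m-1}\|\le\alpha/2$, and \eqref{eq:seed} gives $\|V_m\hat y\|\ge1/(2P)$. By Lemma~\ref{lem:gap}, $F_{L-m}(V_m,\lambda_m)\le s_{L-m}-2\Gamma$. Hence $S\le s_{L-m}-\Gamma$ at the end of the stage. Together with \eqref{eq:frozen}, this says that the point is $(m-1)$-regular, which completes the induction.

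For $m=1$, \eqref{eq:stage} gives $S\le S_*+\Gamma\le S_*+1/P$. We imposed finitely many lower bounds on $a$, all of them absolute.
\end{proof}

\section{Nonlinear decision boundaries}\label{sec:non}

We now return to the original value $\mu=0$ and let the first layer act nonlinearly. A small residual in the first layer takes over the role of $\mu$.

\begin{theorem}\label{thm:nonlinear}
Let $\mu=0$, $L\ge3$, $N\ge d+2$ and $\gamma,\varepsilon\in(0,1]$. Suppose that the features $\sigma(W_1^0x_n+b_1^0)$ have margin $2\gamma$. Let $\nu=\varepsilon^4\gamma^4/(36L^2N)$, and initialize the first layer at $W_1^0$, $b_1^0$ and
\[
c_1=W_1^0X+b_1^0\one^\top+D,\qquad DX^\top=0,\quad D\one=0,\quad\|D\|^2=\nu.
\]
Initialize the other layers as in Algorithm 1, with arbitrary weights. Let
\[
P\ge\max\{L,\ N,\ \|\sigma(c_1)\|,\ \|W_L^0\|,\ 1/\nu\}
\]
be an integer for which \eqref{eq:seed} holds for $2\le l<L$. Run stages $L,\dots,2$ with the parameters of Theorem~\ref{thm:main}. Then $S\le\varepsilon^2/(2L)$, and the network has cross-entropy at most $\varepsilon$ on every sample. Both conclusions persist under any further updates that do not increase $S$.
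\end{theorem}

\begin{proof}
A matrix $D$ as required exists because $N\ge d+2$. During these stages $c_1$ does not move. By the orthogonality conditions on $D$, the least-squares updates leave $W_1X$ and $b_1$ unchanged. Hence $\lambda_2=\nu$ throughout.

By \eqref{eq:split} with $m=2$, layers $2,\dots,L$ therefore follow Algorithm 1 for a network of depth $L-1$, with input $\sigma(c_1)$ and with $\nu$ in place of $\mu$. The two losses are equal. Since $\|D\|\le\gamma$, the columns of $\sigma(c_1)$ have margin $\gamma$. Theorem~\ref{thm:main} and the computation in Corollary~\ref{cor:sep} give $S\le3\sqrt{N\nu}/\gamma^2=\varepsilon^2/(2L)$. The remaining claims follow from \eqref{eq:upper}.
\end{proof}

The hypothesis on the first layer does not involve the depth. We verify it for polynomial decision boundaries, using the classical reproduction of polynomials by ridge functions with small weights; see \cite{Pinkus}.

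\begin{proposition}\label{prop:poly}
Let $\sigma=\tanh$, $k\ge1$ and $M\ge\binom{d+k}{k}-1$. For almost every $(W,b)\in\R^{M\times d}\times\R^M$ there is $\kappa\in(0,1)$, independent of the data, with the following property. Suppose that $x_n\in[-1,1]^d$ and $y_np(x_n)\ge\gamma_0$ for all $n$, where $0<\gamma_0\le1$ and $p$ is a polynomial of degree at most $k$ whose coefficient vector has norm at most $1$. Then the features $\sigma(\kappa\gamma_0Wx_n+b)$ have margin $(\kappa\gamma_0)^{k+1}$.
\end{proposition}

\begin{proof}
Let $\mathcal P$ be the space of polynomials of degree at most $k$ that vanish at the origin. Its dimension is $\binom{d+k}{k}-1$. For $w\in\R^d$ and $\beta\in\R$, let
\[
T_{w,\beta}(x)=\sum_{j=1}^k\frac{\sigma^{(j)}(\beta)}{j!}(w^\top x)^j\in\mathcal P.
\]
Suppose that a linear functional on $\mathcal P$ annihilates every $T_{w,\beta}$. No derivative of $\tanh$ vanishes identically, so by rescaling $w$ we see that the functional annihilates each $(w^\top x)^j$. These powers span $\mathcal P$, so the functional is zero. Thus some choice of $\dim\mathcal P$ polynomials $T_{w,\beta}$ is a basis. The corresponding determinant is analytic in the parameters, so it is nonzero almost everywhere. Hence, for almost every $(W,b)$, the polynomials $T_i=T_{w_i,b_i}$ span $\mathcal P$, where $w_i^\top$ is the $i$th row of $W$.

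For $0<s\le1$, the coefficient vector of $p(x/s)-p(0)$ has norm at most $s^{-k}$. Therefore $p(x)-p(0)=\sum_ih_iT_i(sx)$ for some $h\in\R^M$ with $\|h\|\le Cs^{-k}$. Here $C\ge1$ depends only on $W$, $b$ and $k$. By Taylor's theorem, after enlarging $C$,
\[
\big|h^\top\big(\sigma(sWx+b)-\sigma(b)\big)+p(0)-p(x)\big|\le Cs,\qquad x\in[-1,1]^d.
\]
Take $\kappa=1/(2C)$ and $s=\kappa\gamma_0$. The features then have margin $\gamma_0/(2\|h\|)\ge s^{k+1}$.
\end{proof}

For the circle problem of \cite{LNG} we have $d=k=2$, so $M=5$ is enough. With $N$ uniform samples, $\gamma_0$ is at least a constant times $\delta/N$ with probability $1-\delta$. Thus, for almost every fixed draw of $(W,b)$, a $\tanh$ network of width five and any depth $L\ge3$ is trained to cross-entropy $\varepsilon$ in a number of sweeps polynomial in $L$, $N$, $1/\varepsilon$ and $1/\delta$.

\section{Conclusion}\label{sec:con}

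The adaptive weights of layer separation were introduced to make the penalty loss an upper bound for the training loss. We have shown that they also prevent the error signal from decaying across the layers at approximate critical points. For two classes, this gives a landscape without exponentially flat regions and global convergence in time polynomial in the depth, from arbitrary initial weights and at a width independent of the depth.

The restriction to two classes reflects a property of the model. The product of the two largest singular values of a matrix is submultiplicative and is at most half of its squared Frobenius norm. For the identity activation, the second singular value of $W_L\cdots W_1$ is therefore at most $2^{-L/2}\sqrt{S/\mu}$. When $S/\mu$ is polynomially bounded, a deep model represents only maps that are nearly of rank one. This suffices for two classes but not, in general, for more, so a multiclass analogue appears to need different weights. It also remains open whether Theorem~\ref{thm:main} holds with $\mu=0$, without stages, or with auxiliary variables of order one.

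\end{document}
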